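\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\supp}{supp}
\newcommand{\A}{\mathbf{A}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\Id}{\mathbf{Id}}
\newcommand{\Pp}[1]{\mathbf{P}_{#1}^{\perp}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\ty}{\tilde{\mathbf{y}}}
\newcommand{\ta}{\tilde{\mathbf{a}}}
\newcommand{\tA}{\tilde{\mathbf{A}}}

\begin{document}

\title{On the Fundamental Limit of\\ Orthogonal Least Squares with Swaps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Orthogonal least squares (OLS) never revises a chosen index, and its optimal $K$-step recovery guarantee requires a restricted isometry constant of order $1/\sqrt{K}$. We determine the limit of OLS when it may swap chosen indices for unchosen ones. Suppose that the sensing matrix has unit $\ell_2$-norm columns and
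\[
\delta_{2K}\le\delta<\frac{\sqrt5-1}{2}\approx 0.618 .
\]
For arbitrary data, every set of $K$ indices that no swap improves has a residual within the factor $1/(1-\delta-\delta^2)$ of the best $K$-term residual. Moreover, every $K$-sparse vector is recovered exactly after $O_\delta(K)$ swaps, whatever its magnitudes and whatever the initial set. Both the factor and the threshold are optimal. The threshold does not rise if the search starts from the OLS solution, or if it exchanges $o(K)$ indices at a time. More generally, for every sparsity, working set size and exchange size, we characterize the worst local minimum exactly by one inequality for $2\times2$ matrices.
\end{abstract}

\section{Introduction}

Orthogonal least squares (OLS), also known as forward stepwise regression, is a standard way to approximate $\y\in\mathbb{R}^m$ by a few columns of a matrix $\A\in\mathbb{R}^{m\times n}$~\cite{chen,rebollo}. For an index set $T$, let $f(T)$ be the squared distance from $\y$ to the span of the columns indexed by $T$. In subset selection, the goal is to approach the best $K$-term error
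\[
\sigma_K(\y)=\min_{|J|\le K}\sqrt{f(J)} .
\]
Exact sparse recovery is the case $\y=\A\x$ with $\|\x\|_0\le K$, where $\sigma_K(\y)=0$. OLS repeatedly adds the index that lowers $f$ the most, so one wrong choice spoils a run of $K$ iterations. The classical remedy is to continue by exchanging indices while $f$ decreases~\cite{miller}. We call this procedure \emph{swap OLS} and describe it in Table~\ref{tab}. It maintains $s\ge K$ indices, the basic case being $s=K$.

\begin{table}[h]
\centering
\caption{The Swap OLS Algorithm}\label{tab}
\begin{tabular}{ll}
\hline
\textbf{Input} & $\A$, $\y$, and a working size $s\ge K$.\\
\textbf{Initialize} & any set $T$ with $|T|=s$, for instance the result of $s$ iterations of OLS.\\
\textbf{Repeat} & (Identify) find $i\notin T$ and $j\in T$ minimizing $f(T')$, where $T'=(T\setminus\{j\})\cup\{i\}$;\\
 & (Test) stop if $f(T')\ge f(T)$;\\
 & (Swap) $T=T'$.\\
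\textbf{Output} & $T$ and the least squares estimate $\hat\x$ supported on $T$.\\
\hline
\end{tabular}
\end{table}

Larger exchanges are also used in practice~\cite{hazimeh}. We say that a set $T$ of size $s$ is \emph{$\ell$-stable} if $f(T')\ge f(T)$ whenever $|T'|=s$ and $|T'\setminus T|\le\ell$. The possible outputs of swap OLS are the $1$-stable sets.

Our analysis is based on the restricted isometry property (RIP)~\cite{candes}. The RIP constant $\delta_d$ is the least $\delta\ge0$ such that
\[
(1-\delta)\|\z\|_2^2\le\|\A\z\|_2^2\le(1+\delta)\|\z\|_2^2
\]
for all $d$-sparse $\z$. For matrices with unit $\ell_2$-norm columns, Kim, Wang and Shim~\cite{kim} found the optimal condition for recovery by $K$ iterations of OLS. For $K\ge4$ it reads $\delta_{K+1}<1/\sqrt K$.

Replacement steps are known to remove this decay in $K$. They were analyzed for convex losses in~\cite{ssz}, and an OLS variant that first adds and then deletes an index was analyzed in~\cite{leibovitz}. Jain, Tewari and Dhillon~\cite{jain} proved recovery for orthogonal matching pursuit (OMP) with replacement under $\delta_{2K}<0.499$ and $\delta_2<0.002$. Axiotis and Sviridenko~\cite{axiotis} obtained a condition that also covers the exhaustive swaps of Table~\ref{tab}. In our notation it is
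\begin{equation}\label{eq:prior}
\frac{1+\delta_2}{1-\delta_{K+s}}<2\sqrt{\frac sK}.
\end{equation}
For $s=K$ this gives $\delta_{2K}<1/3$ in general, and it never goes beyond $1/2$. They also showed that, to match the best $K$-term error, local search can need $s/K$ to be quadratic in the restricted condition number. The iteration bounds in~\cite{jain,axiotis} grow with the required accuracy. To our knowledge, neither the recovery threshold nor the worst-case quality of a local minimum has been determined.

In this paper we determine both. For unit $\ell_2$-norm columns and $\delta_{K+s}\le\delta$, put
\begin{equation}\label{eq:c}
c=\min\Big\{1,\ \sqrt{s/K}\,(1-\delta^2)-\delta\Big\}.
\end{equation}
If $c>0$, then swap OLS returns a residual of norm at most $\sigma_K(\y)/c$ for every $\y$, and it recovers any $K$-sparse vector in a number of swaps linear in $K$ (Theorem~\ref{thm:upper}). For $s=K$, we have $c>0$ exactly when
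\[
\delta<\varphi:=\frac{\sqrt5-1}{2}.
\]

These bounds are optimal. Theorem~\ref{thm:exact} gives a necessary and sufficient condition, for every finite $K$, $s$ and $\ell$, for the existence of an $\ell$-stable set of any prescribed quality. It implies that $c$ is the best possible function of $\delta$ and $s/K$ (Theorem~\ref{thm:lower}). Above $\varphi$, OLS itself can end at a spurious stable set (Theorem~\ref{thm:start}). Finally, Theorem~\ref{thm:multi} gives the recovery threshold for exchanges of every size. For $s=K$ and $\ell/K\to\eta<1$, it is the solution $\delta$ of
\begin{equation}\label{eq:curve}
\frac{1}{1-\delta^2}=\frac{1+b+\sqrt{5+2b}}{2},\qquad b=\frac{\eta}{1-\eta}.
\end{equation}
This curve joins the threshold $\varphi$ of single swaps to the threshold $1$ of exhaustive search.

\section{Preliminaries}

We use the following notation.
\begin{itemize}
\item $\|\cdot\|$ is the $\ell_2$-norm or the spectral norm, $\mathbf 1$ is an all-ones vector, and $\Id$ is an identity matrix;
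\item $\mathbf a_i$ is the $i$-th column of $\A$, and $\A'$ is the transpose of $\A$;
\item $\A_J$ and $\x_J$ are the restrictions of $\A$ and $\x$ to the indices in $J$;
\item $\Pp{J}$ projects onto the orthogonal complement of the span of $\A_J$, so that $f(J)=\|\Pp{J}\y\|^2$.
\end{itemize}
Unless stated otherwise, $K\le s\le n$, the columns of $\A$ have unit norm, and $\delta_{K+s}\le\delta$ with $0<\delta<1$.

We need five lemmas. The first one is standard (see, e.g.,~\cite[Lemma 1]{li}). It follows from $\|\Pp{I}\A_W\z\|=\min_{\mathbf h}\|\A_W\z-\A_I\mathbf h\|$.

\begin{lemma}\label{lem:proj}
If $I$ and $W$ are disjoint and $|I\cup W|\le K+s$, then for every $\z$,
\[
(1-\delta)\|\z\|^2\le\|\Pp{I}\A_W\z\|^2\le(1+\delta)\|\z\|^2 .
\]
\end{lemma}

The second lemma concerns $2\times2$ matrices. We call $(\alpha,\beta,\kappa)$ \emph{admissible} if $\alpha,\beta>0$ and the eigenvalues of
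\[
\M=\begin{bmatrix}\alpha&\kappa\sqrt{\alpha\beta}\\ \kappa\sqrt{\alpha\beta}&\beta\end{bmatrix}
\]
lie in $[1-\delta,1+\delta]$. The first bound below is the known angle bound of~\cite{chang}.

\begin{lemma}\label{lem:two}
An admissible triple satisfies $|\kappa|\le\delta$, $\ \sqrt{\alpha\beta}\,(1-|\kappa|)\ge1-\delta$, and $\alpha(1-\kappa^2)\ge1-\delta$.
\end{lemma}

\begin{proof}
For $\theta=1\pm\delta$, we have $\det(\M-\theta\Id)\ge0$. Thus $\kappa^2\alpha\beta\le(\alpha-\theta)(\beta-\theta)\le(\sqrt{\alpha\beta}-\theta)^2$, and so
\[
1-\delta\le\sqrt{\alpha\beta}\,(1-|\kappa|)\le\sqrt{\alpha\beta}\,(1+|\kappa|)\le1+\delta .
\]
This gives the first two bounds. The third holds because $\alpha(1-\kappa^2)=1/(\M^{-1})_{11}$.
\end{proof}

The third lemma reduces the comparison of two index sets to plane geometry. Let $|T|=s$, $|J|\le K$ and $f(J)<f(T)$. Put
\[
I=T\cap J,\qquad U=J\setminus T,\qquad V=T\setminus J,\qquad k=|U|,\qquad k'=|V|.
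\]
Then $1\le k\le K$ and $k'=k+s-|J|$, so $k'/k\ge s/K$. Let $\ty=\Pp{I}\y$ and $\tA=\Pp{I}\A$. The columns $\ta_i$ of $\tA$ have norm at most one, and $f(I\cup W)=\min_{\z}\|\ty-\tA_W\z\|^2$ for $W\subseteq U\cup V$.

Choose unit vectors $\mathbf u$ and $\mathbf v$ such that the least squares fits of $\ty$ on $\tA_U$ and $\tA_V$ are nonnegative multiples of $\p=\tA_U\mathbf u$ and $\q=\tA_V\mathbf v$, respectively. Define
\begin{equation}\label{eq:par}
\alpha=\|\p\|^2,\quad \beta=\|\q\|^2,\quad \kappa=\frac{\langle\p,\q\rangle}{\sqrt{\alpha\beta}},\quad
\xi=\frac{\langle\ty,\p\rangle}{\sqrt\alpha},\quad \zeta=\frac{\langle\ty,\q\rangle}{\sqrt\beta},\quad w=\frac\zeta\xi .
\end{equation}
The triple $(\alpha,\beta,\kappa)$ is admissible by Lemma~\ref{lem:proj}. Also,
\begin{equation}\label{eq:fit}
f(J)=\|\ty\|^2-\xi^2,\qquad f(T)=\|\ty\|^2-\zeta^2,
\end{equation}
so $\xi>\zeta\ge0$ and $0\le w<1$.

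\begin{lemma}\label{lem:plane}
If $f(J)\le\rho^2f(T)$ with $0\le\rho<1$, then $w\le(\rho+\kappa)/(1+\rho\kappa)$.
\end{lemma}

\begin{proof}
The projection of $\ty$ onto the span of $\p$ and $\q$ has squared norm $(\xi^2-2\kappa\xi\zeta+\zeta^2)/(1-\kappa^2)$. Let $f_0$ be the squared distance from $\ty$ to this plane. By~\eqref{eq:fit},
\begin{equation}\label{eq:plane}
f(J)=f_0+\frac{\xi^2(w-\kappa)^2}{1-\kappa^2},\qquad f(T)=f_0+\frac{\xi^2(1-\kappa w)^2}{1-\kappa^2}.
\end{equation}
Since $f_0\ge\rho^2f_0$, the hypothesis gives $w-\kappa\le\rho(1-\kappa w)$, which is the claim.
\end{proof}

The fourth lemma is the main estimate for a single swap.

\begin{lemma}\label{lem:swap}
Let $c>0$ be given by~\eqref{eq:c}. Suppose that $|T|=s$, $|J|\le K$, $f(T)>0$, and $f(J)\le\rho^2f(T)$ with $0\le\rho<c$. Then some swap lowers $f(T)$ by at least
\begin{equation}\label{eq:gain}
\frac{1-\delta}{|J\setminus T|}\left(1-\frac{(\rho+\delta)^2}{(c+\delta)^2}\right)\big(f(T)-f(J)\big).
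\end{equation}
\end{lemma}

\begin{proof}
Let $B=\zeta/\sqrt\beta$. The residual of $T$ is $\mathbf r=\ty-B\q$, and it is orthogonal to $\ta_j$ for $j\in V$. For $i\in U$, $j\in V$ and $\tau\in\mathbb R$,
\[
f\big((T\setminus\{j\})\cup\{i\}\big)\le\|\mathbf r+Bv_j\ta_j-\tau u_i\ta_i\|^2 .
\]
The average of the right-hand side over the $kk'$ pairs $(i,j)$ is at most
\[
f(T)+\frac{B^2}{k'}+\frac{\tau^2-2\tau g}{k},\qquad
g=\langle\mathbf r,\p\rangle+\frac{B\langle\p,\q\rangle}{k'}=\xi\sqrt\alpha\Big(1-\frac{k'-1}{k'}\kappa w\Big).
\]
Let $\kappa_+=\max\{\kappa,0\}$ and $g_0=\xi\sqrt\alpha\,(1-\kappa_+w)$, so that $g\ge g_0>0$. Taking $\tau=g$, we find a swap that gains at least
\begin{equation}\label{eq:gain0}
\frac{g_0^2}{k}\left(1-\frac Ks\cdot\frac{B^2}{g_0^2}\right).
\end{equation}

The bound in Lemma~\ref{lem:plane} increases with $\kappa$, so $w\le(\rho+\kappa_+)/(1+\rho\kappa_+)$. Hence
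\[
\frac B{g_0}=\frac{w}{\sqrt{\alpha\beta}\,(1-\kappa_+w)}
\le\frac{\rho+\kappa_+}{\sqrt{\alpha\beta}\,(1-\kappa_+^2)}
\overset{(a)}{\le}\frac{\rho+\kappa_+}{(1-\delta)(1+\kappa_+)}
\overset{(b)}{\le}\frac{\rho+\delta}{1-\delta^2}
\overset{(c)}{\le}\sqrt{\frac sK}\,\frac{\rho+\delta}{c+\delta},
\]
where (a) is from Lemma~\ref{lem:two}, (b) uses $\kappa_+\le\delta$ and $\rho<1$, and (c) is from~\eqref{eq:c}. Next, the identity $(1-\kappa_+w)^2=(1-\kappa_+^2)(1-w^2)+(w-\kappa_+)^2$, Lemma~\ref{lem:two} and~\eqref{eq:fit} give
\[
g_0^2\ge\alpha(1-\kappa_+^2)(\xi^2-\zeta^2)\ge(1-\delta)\big(f(T)-f(J)\big).
\]
Substituting both bounds into~\eqref{eq:gain0} proves~\eqref{eq:gain}.
\end{proof}

\begin{remark}
Comparing the swaps between the current support and an optimal one is a familiar device~\cite{ssz,jain,axiotis}. Bounding the interaction of the entering and leaving columns for each pair separately produces the constant $\delta_2$ in~\eqref{eq:prior}. We keep the interaction. Its average is governed by the single cosine $\kappa$, which also governs the two residuals in~\eqref{eq:plane}.
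\end{remark}

The last lemma will be used for larger exchanges, whose average effect is a ridge penalty. For $\lambda,\mu>0$, let
\[
F(\lambda,\mu)=\min_{t_1,t_2}\ \|\ty-t_1\p-t_2\q\|^2+\lambda t_1^2+\mu t_2^2 .
\]

\begin{lemma}\label{lem:ridge}
Let $\p,\q$ be any linearly independent vectors, and let $\ty$ be any vector for which $\xi>0$ in~\eqref{eq:par}. Then $F(\lambda,\mu)-(\|\ty\|^2-\zeta^2)$ has the same sign as
\begin{equation}\label{eq:sign}
\frac{\lambda\mu}{\alpha\beta}\,w^2-(1-\kappa w)^2-\frac\mu\beta\,(1-w^2).
\end{equation}
\end{lemma}

\begin{proof}
Put $L_1=1+\lambda/\alpha$ and $L_2=1+\mu/\beta$. Solving the two normal equations gives
\[
F(\lambda,\mu)-\|\ty\|^2+\zeta^2
=\zeta^2-\frac{L_2\xi^2-2\kappa\xi\zeta+L_1\zeta^2}{L_1L_2-\kappa^2}
=\frac{(L_2-1)(L_1\zeta^2-\xi^2)-(\xi-\kappa\zeta)^2}{L_1L_2-\kappa^2}.
\]
The denominator is positive, and the last numerator is $\xi^2$ times~\eqref{eq:sign}.
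\end{proof}

\section{Subset Selection and Exact Sparse Recovery with Swap OLS}

We begin with the performance guarantee.

\begin{theorem}\label{thm:upper}
Let $\A$ have unit $\ell_2$-norm columns and $\delta_{K+s}\le\delta<1$, and suppose that the constant $c$ in~\eqref{eq:c} is positive. Then the following hold for every $\y\in\mathbb R^m$.
\begin{itemize}
\item[(i)] Every $1$-stable set $T$ satisfies $\|\Pp{T}\y\|\le\sigma_K(\y)/c$.
\item[(ii)] Let $0<\epsilon<c^2/2$. From any initial set, swap OLS reaches $\|\Pp{T}\y\|\le\sigma_K(\y)/\sqrt{c^2-2\epsilon}$ after at most
\[
\frac{33K}{(1-\delta)^2\epsilon^3}
\]
swaps. In particular, if $\y=\A\x$ with $\x$ being $K$-sparse, then it stops with $\hat\x=\x$ within this number of swaps.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Otherwise, an optimal set $J$ satisfies the hypothesis of Lemma~\ref{lem:swap}, and some swap lowers $f(T)$.

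(ii) Let $\x$ minimize $\|\y-\A\x\|$ among $K$-sparse vectors. Put $S=\supp(\x)$ and $\e=\y-\A\x$. Then $\|\e\|=\sigma_K(\y)$, and $\e$ is orthogonal to the columns of $\A_S$. Let $\theta_1\le\dots\le\theta_{|S|}$ be the squares of the nonzero entries of $\x$, and put $E_j=\theta_1+\dots+\theta_j$ with $E_0=0$.

Call an iterate $T$ \emph{unfinished} if $\|\e\|^2<(c^2-2\epsilon)f(T)$. Since $f$ decreases, the unfinished iterates come first, and it suffices to count them. Define the \emph{level} of an unfinished $T$ as the largest $j$ with $2E_j\le\epsilon f(T)$. Let $J$ be $S$ with the indices of the $j$ smallest entries removed. Then
\[
f(J)\le\|\e\|^2+(1+\delta)E_j\le(c^2-\epsilon)f(T).
\]
In particular $J\not\subseteq T$, so $j<|S|$. By Lemma~\ref{lem:proj},
\[
|J\setminus T|\,\theta_{j+1}\le\|\x_{S\setminus T}\|^2\le\frac{\|\Pp{T}(\y-\e)\|^2}{1-\delta}\le\frac{4f(T)}{1-\delta}.
\]
We apply Lemma~\ref{lem:swap} with $\rho^2=c^2-\epsilon$. The middle factor in~\eqref{eq:gain} is at least $(c^2-\rho^2)/4=\epsilon/4$, and $f(T)-f(J)\ge\epsilon f(T)$. The next swap therefore gains at least
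\[
\frac{(1-\delta)\epsilon^2f(T)}{4\,|J\setminus T|}\ge\frac{(1-\delta)^2\epsilon^2}{16}\,\theta_{j+1}.
\]
At level $j$, the value $f(T)$ lies in $[2E_j/\epsilon,\,2E_{j+1}/\epsilon)$, an interval of length $2\theta_{j+1}/\epsilon$. Thus each level contains at most $1+32/((1-\delta)^2\epsilon^3)$ unfinished iterates. There are at most $K$ levels, which gives the bound.

Finally, if $\y=\A\x$, then we reach $f(T)=0$. The vector $\x-\hat\x$ is then a $(K+s)$-sparse null vector of $\A$, and so it is zero.
\end{proof}

The idea of treating the smallest entries as noise comes from T.~Zhang's analysis of OMP with extra iterations~\cite{tzhang}; see also~\cite{wangshim}. There the support grows to a multiple of $K$, whereas here it can stay at $K$. With the usual rank-one updates of $(\A_T'\A_T)^{-1}$, $(\A_T'\A_T)^{-1}\A_T'\A$ and $\Pp{T}\A$, a swap costs $O(mn)$ operations. For $s=K$ and fixed $\delta<\varphi$, exact recovery thus has the same order of cost as OLS.

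The condition $c>0$ is less restrictive than~\eqref{eq:prior} for all $s\ge K$, because $\delta/(1+\delta)<1/2$. For example, it reads $\delta_{2K}<\varphi$ for $s=K$ and $\delta_{3K}<1/\sqrt2$ for $s=2K$. The constant $\varphi$ has appeared before: Zhao and Luo~\cite{zhao} proved that iterative hard thresholding succeeds under $\delta_{3K}<\varphi$. Their result concerns a different iteration, and a stable set need not be one of its fixed points.

We now turn to optimality. The next theorem identifies the worst stable set for all values of the parameters. Only $\ell<K$ is of interest, since a $K$-stable set satisfies $f(T)\le\sigma_K(\y)^2$. For $1\le h<k\le k'$ and an admissible triple, define the positive numbers
\begin{equation}\label{eq:lm}
\lambda_h=\frac{k-h}{h}\cdot\frac{k-\alpha}{k-1},\qquad \mu_h=\frac{h}{k'-h}\cdot\frac{k'-\beta}{k'-1}.
\end{equation}

\begin{theorem}\label{thm:exact}
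Let $1\le\ell<K\le s$, $0<\delta<1$ and $0\le\rho<1$. The following are equivalent.
\begin{itemize}
\item[(i)] There are a matrix $\A$ with unit $\ell_2$-norm columns and $\delta_{K+s}\le\delta$, a vector $\y$, and an $\ell$-stable set $T$ of size $s$ such that $f(T)>0$ and $\sigma_K(\y)\le\rho\sqrt{f(T)}$.
\item[(ii)] There are an integer $k$ with $\ell<k\le K$ and an admissible triple with $\rho+\kappa>0$ such that, for $k'=k+s-K$,
\begin{equation}\label{eq:crit}
\lambda_\ell\,(\rho+\kappa)^2\ge\alpha(1-\kappa^2)\left(\frac{\beta(1-\kappa^2)}{\mu_\ell}+1-\rho^2\right).
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
We first record two facts. For $0<w<1$, the expression~\eqref{eq:sign} is nonnegative if and only if
\begin{equation}\label{eq:mono}
\frac\lambda\alpha\ge\frac\beta\mu\Big(\frac1w-\kappa\Big)^2+\frac1{w^2}-1 ,
\end{equation}
and the right-hand side decreases in $w$. If $\rho+\kappa>0$, then $w^*=(\rho+\kappa)/(1+\rho\kappa)$ lies in $(0,1)$ and satisfies
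\[
\frac1{w^*}-\kappa=\frac{1-\kappa^2}{\rho+\kappa},\qquad \frac1{(w^*)^2}-1=\frac{(1-\rho^2)(1-\kappa^2)}{(\rho+\kappa)^2}.
\]
Thus~\eqref{eq:crit} is precisely~\eqref{eq:mono} for $(\lambda,\mu,w)=(\lambda_\ell,\mu_\ell,w^*)$.

Second, if $H$ is a uniformly random $h$-subset of $\{1,\dots,k\}$, then $\frac kh\sum_{i\in H}\z_i$ has mean $\z=\sum_{i=1}^k\z_i$, and
\begin{equation}\label{eq:var}
\mathbb E\Big\|\frac kh\sum_{i\in H}\z_i-\z\Big\|^2=\frac{k-h}{h(k-1)}\Big(k\sum_{i=1}^k\|\z_i\|^2-\|\z\|^2\Big).
\end{equation}
This follows by expansion, as $H$ contains a given pair with probability $h(h-1)/(k(k-1))$.

\emph{(i) implies (ii).} Take an optimal $J$ with $|J|=K$ and use the notation of~\eqref{eq:par}. We have $k>\ell$, since otherwise we could bring in all of $U$ and lower $f$. Choose $U'\subset U$ of size $\ell$ and $V'\subset V$ of size $k'-\ell$, uniformly and independently, and put
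\begin{equation}\label{eq:hat}
\hat\p=\frac{k}{|U'|}\sum_{i\in U'}u_i\ta_i,\qquad \hat\q=\frac{k'}{|V'|}\sum_{j\in V'}v_j\ta_j .
\end{equation}
These vectors have means $\p$ and $\q$. By~\eqref{eq:var}, their mean squared deviations are at most $\lambda_\ell$ and $\mu_\ell$. Since $T$ is $\ell$-stable, for all $t_1,t_2$ we have
\begin{equation}\label{eq:avg}
f(T)\le\mathbb E f(I\cup U'\cup V')\le\mathbb E\|\ty-t_1\hat\p-t_2\hat\q\|^2\le\|\ty-t_1\p-t_2\q\|^2+\lambda_\ell t_1^2+\mu_\ell t_2^2 .
\end{equation}
Hence $F(\lambda_\ell,\mu_\ell)\ge f(T)$, and~\eqref{eq:sign} is nonnegative by Lemma~\ref{lem:ridge}. This forces $w>0$ and gives~\eqref{eq:mono}. By Lemma~\ref{lem:plane}, we have $\rho+\kappa>0$ and $w\le w^*$. Therefore~\eqref{eq:mono} also holds at $w^*$, which is~\eqref{eq:crit}.

\emph{(ii) implies (i).} Take disjoint sets $U$ and $V$ of sizes $k$ and $k'$. Consider the symmetric matrix indexed by $U\cup V$ with unit diagonal and off-diagonal entries
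\[
\frac{\alpha-1}{k-1}\ \text{ within }U,\qquad \frac{\beta-1}{k'-1}\ \text{ within }V,\qquad \kappa\sqrt{\frac{\alpha\beta}{kk'}}\ \text{ between }U\text{ and }V.
\]
On vectors that are constant on each block, it acts as $\M$. Its other eigenvalues are $1-\frac{\alpha-1}{k-1}$ and $1-\frac{\beta-1}{k'-1}$. All its eigenvalues thus lie in $[1-\delta,1+\delta]$, and it equals $\A'\A$ for some $\A$ with unit columns and $\delta_{K+s}\le\delta$.

For now let $I=\emptyset$, so that $\tA=\A$ and $\ty=\y$. Put $\mathbf u=\mathbf 1/\sqrt k$ and $\mathbf v=\mathbf 1/\sqrt{k'}$. Then $\p=\A_U\mathbf u$ and $\q=\A_V\mathbf v$ have Gram matrix $\M$. Choose $\y$ in their span with $\xi=1$ and $\zeta=w^*$.

Both $\A'\A$ and $\A'\y$ are invariant under permutations within the blocks. So for any $U'\subseteq U$ and $V'\subseteq V$, the unique least squares coefficients on $U'\cup V'$ are constant on $U'$ and on $V'$. In particular, \eqref{eq:fit} and~\eqref{eq:plane} hold for $J=U$ and $T=V$ with $f_0=0$. This gives $f(V)>0$ and $f(U)=\rho^2f(V)$.

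Now let $|U'|=h$ and $|V'|=k'-h$ with $1\le h\le\ell$. In the notation of~\eqref{eq:hat}, we have $f(U'\cup V')=\min_{t_1,t_2}\|\y-t_1\hat\p-t_2\hat\q\|^2$. By symmetry, the function being minimized is the same for all such $U'$ and $V'$, so it equals its average. Because the columns have unit norm, \eqref{eq:var} gives exactly $\lambda_h$ and $\mu_h$. Therefore
\[
f(U'\cup V')=F(\lambda_h,\mu_h).
\]
The product $\lambda_h\mu_h$ is proportional to $(k-h)/(k'-h)$, which does not increase with $h$, while $\mu_h$ increases with $h$. Hence~\eqref{eq:sign} is smallest at $h=\ell$, where it is nonnegative by~\eqref{eq:crit}. Lemma~\ref{lem:ridge} gives $f(U'\cup V')\ge f(V)$, with strict inequality if~\eqref{eq:crit} is strict.

If $k=K$, we are done. Otherwise, append a set $I$ of $K-k$ orthonormal columns that are orthogonal to all the others. Add each of them to $\y$ with a coefficient larger than $\sqrt{f(V)}$. An exchange that removes an index of $I$ then increases $f$. So $T=V\cup I$ is $\ell$-stable, has size $s$, and satisfies $f(U\cup I)=\rho^2f(T)$.
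\end{proof}

Two orthonormal blocks already show that Theorem~\ref{thm:upper}(i) cannot be improved, even by exchanging a small constant fraction of the indices.

\begin{theorem}\label{thm:lower}
Fix $0<\delta<1$, $t\ge1$ and $0\le\rho<1$ with $\rho>\sqrt t\,(1-\delta^2)-\delta$. There is $\eta\in(0,1)$ such that statement (i) of Theorem~\ref{thm:exact} holds whenever $K\le s\le tK$ and $1\le\ell\le\eta K$. In particular, for $s=K$, $\delta>\varphi$ and large $K$, an $\ell$-stable set with $\ell$ proportional to $K$ can miss the support of a $K$-sparse vector measured without noise.
\end{theorem}

\begin{proof}
Take $k=K$ and $(\alpha,\beta,\kappa)=(1,1,\delta)$. Then~\eqref{eq:crit} becomes
\begin{equation}\label{eq:blocks}
(K-\ell)(\rho+\delta)^2\ge(s-\ell)(1-\delta^2)^2+\ell(1-\delta^2)(1-\rho^2).
\end{equation}
Define $\eta$ by $6\eta=(\rho+\delta)^2-t(1-\delta^2)^2>0$. The left-hand side of~\eqref{eq:blocks} exceeds the right-hand side by at least $6\eta K-5\ell>0$. The last claim is the case $t=1$, $\rho=0$.
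\end{proof}

One might hope that the forward iterations of OLS avoid these stable sets. They do not. The proof below uses the mechanism of the counterexample in~\cite{kim}: many small correlations with the true columns add up and attract OLS to a wrong column.

\begin{theorem}\label{thm:start}
Fix $\delta\in(\varphi,1)$ and $\ell\ge1$. For every sufficiently large $K$, there are a matrix $\A$ with unit $\ell_2$-norm columns and $\delta_{2K}\le\delta$, and a $K$-sparse $\x$, such that $K$ iterations of OLS on $\y=\A\x$ produce an $\ell$-stable set $T$ with $f(T)>0$.
\end{theorem}

\begin{proof}
Fix $\theta$ with $\varphi<\theta<\min\{\delta,0.7\}$. The proof of Theorem~\ref{thm:lower} provides an integer $k>\ell$ and the following example. The blocks $U$ and $V$ each consist of $k$ orthonormal columns, all inner products between them equal $\theta/k$, and the data vector is $\A_U\mathbf 1$. Every exchange of $1$ to $\ell$ indices of $V$ strictly increases $f$.

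Append a block $I$ of $L=K-k$ orthonormal columns. Let each have inner product $0$ with the columns of $U$ and $1/L$ with the columns of $V$. The prescribed Gram matrix differs from $\Id$ by a matrix of norm $\sqrt{\theta^2+k/L}$. For large $L$, it therefore defines a matrix $\A$ with $\delta_{2K}\le\min\{\delta,0.7\}$. Let $\x$ equal $1$ on $U$, $H=10\sqrt k$ on $I$, and $0$ on $V$. Then $\A'\y$ equals $1$ on $U$, $H$ on $I$, and $H+\theta$ on $V$.

With current set $W$, OLS selects the index with the largest score $|\langle\Pp{W}\y,\mathbf a_i\rangle|/\|\Pp{W}\mathbf a_i\|$~\cite{rebollo}. We follow it through two phases. All error terms refer to $L\to\infty$ and are uniform over the iterations.

\begin{itemize}
\item[(i)] Suppose that $W\subset V$ and $|W|=h<k$. All fitted coefficients equal $H+\theta$. The score is $H+\theta$ on $V\setminus W$ and $H+O(1/L)$ on $I$. On $U$ it is
\[
\frac{|1-\theta(H+\theta)h/k|}{\sqrt{1-h\theta^2/k^2}}\le\frac{\theta H}{\sqrt{1-\theta^2/2}}<0.81H .
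\]
Hence the first $k$ iterations select $V$.

\item[(ii)] Suppose that $W=V\cup I'$, where $I'\subset I$ and $|I'|=h<L$. The fitted coefficients $z_V$ on $V$ and $z_I$ on $I'$ are given by
\[
z_V+hz_I/L=H+\theta,\qquad z_I+kz_V/L=H .
\]
Thus $z_V=\theta+H(1-h/L)+O(1/L)$. The score on $I\setminus I'$ is at least $H-kz_V/L=H-O(1/L)$. For $i\in U$, the numerator of the score is $|1-\theta z_V|\le\theta H$. Since $\|\A_W'\A_W-\Id\|=o(1)$, its squared denominator is $1-\theta^2/k+o(1)$. This score is therefore below $0.9H$, and the next $L$ iterations select $I$.
\end{itemize}

OLS thus returns $T=V\cup I$, and $0<f(T)\le\|\A_U\mathbf 1\|^2=k$. By Lemma~\ref{lem:proj}, a set of size $K$ that omits an index of $I$ has $f\ge0.3H^2>k$. For sets containing $I$, we project out $\A_I$. The data vector becomes $\A_U\mathbf 1$, and the Gram matrix on $U\cup V$ tends to that of the original example. Its finitely many strict inequalities persist for large $L$, so $T$ is $\ell$-stable.
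\end{proof}

It remains to determine how much larger exchanges can achieve. For $1\le\ell<K\le s$, let
\[
\psi(k)=\frac{k(k-\ell)}{k-1},\qquad a=\frac{\psi(s)}{\psi(K)},\qquad b=\frac{s(\ell-1)}{(s-1)\psi(K)} .
\]

\begin{theorem}\label{thm:multi}
Let $\A$ have unit $\ell_2$-norm columns and $\delta_{K+s}\le\delta<1$, where
\begin{equation}\label{eq:multi}
\frac1{1-\delta^2}\le\frac{1+b+\sqrt{1+2b+4a}}{2}.
\end{equation}
If $\y=\A\x$ with $\x$ being $K$-sparse, then every $\ell$-stable set contains $\supp(\x)$.

Conversely, let $K\to\infty$, $s/K\to t$ and $\ell/K\to\eta\in[0,1)$, so that $a\to\frac{t-\eta}{1-\eta}$ and $b\to\frac\eta{1-\eta}$. If $\delta\in(0,1)$ violates~\eqref{eq:multi} for these limits, then the conclusion fails for some $\A$ and $\x$ for all large $K$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:proj}, we have $f(T)=0$ if and only if $T\supseteq\supp(\x)$. So the conclusion can fail exactly when Theorem~\ref{thm:exact}(ii) holds with $\rho=0$. In terms of $\N=\M^{-1}$, that condition reads
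\begin{equation}\label{eq:inv}
N_{12}<0,\qquad \lambda_\ell N_{12}^2\ge\frac1{\mu_\ell}+N_{22}.
\end{equation}
Put $z=1/(1-\delta^2)$. Admissibility means $\|\N-z\Id\|\le\delta z$, and $\delta^2z^2=z^2-z$. The right-hand side of~\eqref{eq:multi} is the larger root of $G(z)=a$, where $G(z)=z^2-(1+b)z+b^2/4$.

\emph{Sufficiency.} By increasing $\delta$, we may assume that $G(z)=a$. Suppose that~\eqref{eq:inv} holds. The Cauchy--Schwarz inequality gives $\frac1\beta+\frac{(k'-1)^2}{k'-\beta}\ge k'$, and $N_{22}\ge1/\beta$. Hence
\[
\frac{\ell}{\mu_\ell}=\frac{k'-\ell}{k'-1}\cdot\frac{(k'-1)^2}{k'-\beta}\ge\frac{k'-\ell}{k'-1}\,(k'-N_{22}).
\]
Since $\ell\lambda_\ell<\psi(k)$, multiplying~\eqref{eq:inv} by $\ell$ yields
\[
N_{12}^2>\frac{\psi(k')}{\psi(k)}+\frac{k'(\ell-1)}{(k'-1)\psi(k)}\,N_{22}.
\]
The function $\psi$ is increasing on $(\ell,\infty)$. It is also log-concave there, since $(\log\psi)''=-k^{-2}-(k-\ell)^{-2}+(k-1)^{-2}<0$. With $k'=k+s-K$, both fractions are therefore smallest at $k=K$, and $N_{12}^2-bN_{22}>a$. On the other hand, admissibility gives $N_{12}^2+(N_{22}-z)^2\le z^2-z$, and so
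\[
N_{12}^2-bN_{22}\le G(z)-(N_{22}-z+b/2)^2\le a .
\]
This is a contradiction.

\emph{Necessity.} Let $a$ and $b$ now denote the limits. Then $G(z)>a$ and $z>b/2$. Define
\[
N_{11}=z+\frac b2,\qquad N_{22}=z-\frac b2,\qquad N_{12}=-\sqrt{G(z)+bN_{22}} .
\]
Since $N_{12}^2+b^2/4=z^2-z$, the eigenvalues of $\N$ are $z\pm\delta z$. Thus $\M=\N^{-1}$ gives an admissible triple, and $N_{12}^2>a+bN_{22}$. For $k=K$, we have $1/(\lambda_\ell\mu_\ell)\to a$ and $1/\lambda_\ell\to b$. Hence~\eqref{eq:inv} holds for all large $K$.
\end{proof}

For $s=K$, Theorem~\ref{thm:multi} gives the curve~\eqref{eq:curve}. For instance, local search must be able to exchange about $35\%$ of its indices at once to match the guarantee $\delta_{2K}<1/\sqrt2$ of $\ell_1$-minimization~\cite{cai}.

\begin{remark}
The results can be stated at the order $K+1$ used in~\cite{kim}. For unit columns, averaging the RIP over the $(K+1)$-subsets of a support gives the known bound $\delta_{2K}\le\frac{2K-1}{K}\delta_{K+1}$~\cite{koiran}. So for $s=K$ and every $K$, swap OLS recovers all $K$-sparse vectors from every initial set if
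\[
\delta_{K+1}\le\frac{\sqrt5-1}{4}\approx0.309 .
\]
No larger constant has this property. Indeed, consider the example of Theorem~\ref{thm:lower} with $s=K$. The Gram matrix of $h$ columns from $U$ and $h'$ columns from $V$ is at distance $\delta\sqrt{hh'}/K$ from $\Id$. Hence $\delta_{K+1}\le\delta(K+1)/(2K)$, and $\delta$ may be taken arbitrarily close to $\varphi$.
\end{remark}

\begin{remark}
The normalization of the columns changes the limit. Without it, we only know that $\|\ta_i\|^2\le1+\delta$. The terms $B^2/k'$ and $\tau^2/k$ in the proof of Lemma~\ref{lem:swap} are then multiplied by $1+\delta$, and Theorem~\ref{thm:upper}(i) holds with $c=\min\{1,\sqrt{s/K}\,(1-\delta)-\delta\}$. This is again optimal. In the example of Theorem~\ref{thm:lower}, raise the eigenvalue $1$ of the Gram matrix to $1+\delta$. This multiplies $\lambda_h$ and $\mu_h$ by $1+\delta$, so the example is stable for large $K$ whenever $\rho+\delta>\sqrt t\,(1-\delta)$. The resulting threshold $\delta<1/(1+\sqrt{K/s})$ has the same form as the sharp threshold of R.~Y.~Zhang for factored low-rank recovery~\cite{ryzhang,mcrae}. For $s=K$, unit columns raise it from $1/2$ to $\varphi$.
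\end{remark}

\section{Conclusion}

We determined the worst-case performance of OLS with swaps for matrices with unit $\ell_2$-norm columns. With $K$ working indices and $\delta_{2K}\le\delta<(\sqrt5-1)/2$, its output satisfies
\[
\|\y-\A\hat\x\|_2\le\frac{\sigma_K(\y)}{1-\delta-\delta^2}
\]
for every $\y$, and exact recovery takes $O_\delta(K)$ swaps. Neither the factor nor the threshold can be improved uniformly in $K$. For each finite $K$, and for all working set and exchange sizes, the exact limit is given by the criterion~\eqref{eq:crit}.

\begin{thebibliography}{99}

\bibitem{chen} S.~Chen, S.~A.~Billings, and W.~Luo, ``Orthogonal least squares methods and their application to non-linear system identification,'' \emph{Int. J. Control}, vol.~50, no.~5, pp.~1873--1896, 1989.

\bibitem{rebollo} L.~Rebollo-Neira and D.~Lowe, ``Optimized orthogonal matching pursuit approach,'' \emph{IEEE Signal Process. Lett.}, vol.~9, no.~4, pp.~137--140, 2002.

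\bibitem{miller} A.~Miller, \emph{Subset Selection in Regression}, 2nd ed. Chapman \& Hall/CRC, 2002.

\bibitem{hazimeh} H.~Hazimeh and R.~Mazumder, ``Fast best subset selection: Coordinate descent and local combinatorial optimization algorithms,'' \emph{Oper. Res.}, vol.~68, no.~5, 2020.

\bibitem{candes} E.~J.~Cand\`es and T.~Tao, ``Decoding by linear programming,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~12, pp.~4203--4215, 2005.

\bibitem{kim} J.~Kim, J.~Wang, and B.~Shim, ``On the fundamental recovery limit of orthogonal least squares,'' arXiv preprint, Oct. 2019.

\bibitem{ssz} S.~Shalev-Shwartz, N.~Srebro, and T.~Zhang, ``Trading accuracy for sparsity in optimization problems with sparsity constraints,'' \emph{SIAM J. Optim.}, vol.~20, no.~6, 2010.

\bibitem{leibovitz} G.~Leibovitz and R.~Giryes, ``Efficient least residual greedy algorithms for sparse recovery,'' \emph{IEEE Trans. Signal Process.}, vol.~68, 2020.

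\bibitem{jain} P.~Jain, A.~Tewari, and I.~S.~Dhillon, ``Orthogonal matching pursuit with replacement,'' in \emph{Adv. Neural Inf. Process. Syst.}, 2011.

\bibitem{axiotis} K.~Axiotis and M.~Sviridenko, ``Sparse convex optimization via adaptively regularized hard thresholding,'' \emph{J. Mach. Learn. Res.}, vol.~22, 2021.

\bibitem{li} B.~Li, Y.~Shen, Z.~Wu, and J.~Li, ``Sufficient conditions for generalized orthogonal matching pursuit in noisy case,'' \emph{Signal Process.}, vol.~108, pp.~111--123, 2015.

\bibitem{chang} L.~Chang and J.~Wu, ``An improved RIP-based performance guarantee for sparse signal recovery via orthogonal matching pursuit,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~9, pp.~5702--5715, 2014.

\bibitem{tzhang} T.~Zhang, ``Sparse recovery with orthogonal matching pursuit under RIP,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~9, 2011.

\bibitem{wangshim} J.~Wang and B.~Shim, ``Exact recovery of sparse signals via orthogonal matching pursuit: How many iterations do we need?'' arXiv:1211.4293.

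\bibitem{zhao} Y.-B.~Zhao and Z.-Q.~Luo, ``Improved RIP-based bounds for guaranteed performance of two compressed sensing algorithms,'' \emph{Sci. China Math.}, vol.~66, 2023.

\bibitem{cai} T.~T.~Cai and A.~Zhang, ``Sparse representation of a polytope and recovery of sparse signals and low-rank matrices,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~1, 2014.

\bibitem{koiran} P.~Koiran and A.~Zouzias, ``Hidden cliques and the certification of the restricted isometry property,'' arXiv:1211.0665.

\bibitem{ryzhang} R.~Y.~Zhang, ``Improved global guarantees for the nonconvex Burer--Monteiro factorization via rank overparameterization,'' \emph{Math. Program.}, 2025.

\bibitem{mcrae} A.~D.~McRae and R.~Y.~Zhang, ``Sharp recovery and landscape guarantees for the nonconvex matrix LASSO,'' arXiv:2604.19381, 2026.

\end{thebibliography}

\end{document}
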